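# Recovery of Latent Group Structures in Panel Data: A Short Proof and a Correction

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper gives a short proof of the classification consistency and oracle property of the pairwise adaptive group fused Lasso of Mehrabani (2023). The proof tests the minimizer with one elementary inequality, and it needs no subgradients or dual certificate. The original classification theorem is false when its unit-by-unit bounds are read pointwise: it fails with independent normal errors and $N=T$. I therefore keep its lower eigenvalue bound and its upper bound on the tuning parameter, and restate its lower bound on the tuning parameter in terms of the largest individual score and Hessian. When these are of the usual orders, the new condition is the original one, taken at the smallest group. Two examples show that neither maximum can be omitted. The number of groups may diverge, groups may stay small, and their separation may shrink. The same argument covers penalized GMM.

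**Key Words:** *adaptive Lasso, classification, exact penalty, maximum principle, oracle property, pairwise fusion.*

**JEL Classification:** C33, C36, C38.

## 1 Introduction

A latent group structure is a compromise between pooling all units of a panel and fitting each unit separately. Well-known estimators include the K-means approach of Bonhomme and Manresa (2015) and the classifier-Lasso of Su et al. (2016). Mehrabani (2023), cited below as [M], adapts the penalty of Qian and Su (2016) to all pairwise differences of slope vectors. The resulting pairwise adaptive group fused Lasso (PAGFL) is convex and does not take the number of groups as an input. Haimerl et al. (2025) extend it to time-varying coefficients.

The main theorem of [M] is that the PAGFL recovers the true partition with probability approaching one (Theorem 3.2 and Corollary 3.3 there). From this it inherits the limiting distribution of the estimator that knows the partition (Theorems 3.4 and 3.5 there).

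This theorem cannot be proved literally as printed. Its conclusion concerns all $N$ units at once, while its assumptions bound the scores, and the Hessians from above, only unit by unit and on average. Section 5 gives two designs that satisfy Assumptions A.1–A.4 of [M] and in which the probability of correct classification tends to zero. I prove the theorem after changing one condition, the lower bound on the tuning parameter. If the bounds of [M] are understood to hold uniformly over units and groups, the change is void and the classification theorem is the original one. Section 3.3 records one further qualification, on the normal limit of linear combinations of unboundedly many groups.

The proof is as follows. Fix a true group and move its estimation errors slightly toward their images under a 1-Lipschitz map. The criterion cannot decrease, which gives one inequality. Projection onto a ball turns the inequality into a uniform error bound, so different groups stay apart. The constant map to the group mean then shows that the group is fused. The constant map to the oracle's error bounds the distance to the oracle.

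Two strands of earlier work are close. The first is exact recovery in convex clustering, due to Panahi et al. (2017) and Sun et al. (2021), and extended to general smooth losses by Yagishita and Gotoh (2021, Theorem 1). The latter theorem is the nearest deterministic result. With finite weights it could replace Lemma A.1(a)–(b) below, so I claim a simpler argument and not a better deterministic condition. The proofs in the last two papers solve a reduced problem with one parameter per group and take subgradients at its solution. They then construct a dual vector for every pair of units and verify feasibility and stationarity. None of these steps is needed here.

The second strand compares values of the criterion directly. Gu and Volgushev (2019) treat scalar grouped intercepts in quantile regression, and their tuning conditions already contain powers of $\log N$. I recall from their proof the plan of a crude uniform bound, obtained by truncation, followed by a merging step. Truncation is also the classical route to maximum principles. Comparison with group averages is an instance of exact penalization (Clarke, 1983). It is used by Ma and Huang (2017) for local minimizers, and by Yagishita and Gotoh (2021, Theorem 2) for solutions assumed to be bounded. What I add is the observation that radial truncation works for vector slopes with unequal Hessians and arbitrary within-group weights, and that every other step follows from the same inequality.

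Section 2 sets out the estimators. Sections 3 and 4 state the results for penalized least squares (PLS) and penalized GMM (PGMM), Section 5 gives the examples, and Section 6 concludes. All proofs are in the Appendix. Statement numbers in [M] refer to the version of December 4, 2022. I have not seen its online supplement and use nothing from it.

*Notation.* $\|\cdot\|$ is the Euclidean or Frobenius norm and $\|\cdot\|_{sp}$ is the spectral norm. Extreme eigenvalues are written $\mu_{\min}(\cdot)$ and $\mu_{\max}(\cdot)$. Limits are taken as $(N,T)\to\infty$ jointly, and "w.p.a.1" means with probability approaching one.

## 2 Model and Estimators

### 2.1 The Model

Let
$$y_{it}=\beta_i^{0\prime}x_{it}+\eta_i+u_{it},\qquad i=1,\dots,N,\quad t=1,\dots,T,$$
with $x_{it}\in\mathbb R^p$ and $p$ fixed. The units are partitioned into $K_0\ge2$ groups $G_1^0,\dots,G_{K_0}^0$ of sizes $N_k$, and $\beta_i^0=\alpha_k^0$ for $i\in G_k^0$. Put
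$$N_{\min}=\min_kN_k,\qquad J=\min_{k\ne l}\|\alpha_k^0-\alpha_l^0\|>0 .$$
The quantities $K_0$, $N_k$ and $J$ may depend on $(N,T)$.

### 2.2 Penalized Least Squares

Let a tilde denote deviation from a unit's time average. The PLS estimator $\hat{\boldsymbol\beta}$ minimizes
$$\frac1T\sum_{i,t}(\tilde y_{it}-\beta_i'\tilde x_{it})^2+\sum_{i<j}c_{ij}\|\beta_i-\beta_j\|,\qquad c_{ij}=\frac{\lambda}{N}\|\dot\beta_i-\dot\beta_j\|^{-\kappa}.$$
Here $\dot{\boldsymbol\beta}$ minimizes the first term, $\kappa>0$ is fixed, and $\lambda>0$ may be random. An infinite weight is read as an equality constraint, with $\infty\cdot0=0$.

Define the individual Hessians and scores by
$$H_i=\frac1T\sum_t\tilde x_{it}\tilde x_{it}',\qquad s_i=\frac1T\sum_t\tilde x_{it}\tilde u_{it}.$$
Writing $b_i=\beta_i-\beta_i^0$, the criterion equals a constant plus
$$\sum_i\big(b_i'H_ib_i-2s_i'b_i\big)+\sum_{i<j}c_{ij}\|\beta_i-\beta_j\|. \tag{2.1}$$
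When all $H_i$ are positive definite, the minimizer exists and is unique, and $\dot\beta_i-\beta_i^0=H_i^{-1}s_i$.

Units with equal $\hat\beta_i$ form the estimated groups. Let $\hat K$ be their number, $\hat{\boldsymbol\alpha}$ the stacked distinct values, and $\hat{\boldsymbol\alpha}^p$ the post-Lasso estimator, which refits each estimated group without a penalty. When the partition is correct, its labels are matched to the true ones. The oracle estimator $\bar{\boldsymbol\alpha}$ is given by
$$\bar\alpha_k=\alpha_k^0+\Big(\sum_{i\in G_k^0}H_i\Big)^{-1}\sum_{i\in G_k^0}s_i. \tag{2.2}$$

### 2.3 Penalized GMM

With instruments $z_{it}$ and symmetric positive definite matrices $W_i$, PGMM replaces the least squares term by $\sum_ig_i(\beta_i)'W_i\,g_i(\beta_i)$, where
$$g_i(\beta_i)=\frac1T\sum_tz_{it}(\Delta y_{it}-\beta_i'\Delta x_{it}).$$
The adaptive weights are computed from the minimizer of this term. Put $M_i=T^{-1}\sum_tz_{it}\Delta x_{it}'$ and $m_i=T^{-1}\sum_tz_{it}\Delta u_{it}$. The criterion is again (2.1), now with
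$$H_i=M_i'W_iM_i,\qquad s_i=M_i'W_im_i. \tag{2.3}$$

## 3 Asymptotic Properties of PLS

### 3.1 Assumptions

Define
$$\mu=\min_i\mu_{\min}(H_i),\qquad L=\max_i\mu_{\max}(H_i),\qquad \delta=T^{-1/2}+\max_i\|s_i\|.$$

**Assumption C.1** *(i) $1/\mu=O_p(1)$. (ii) $N^{-1}\sum_i\|s_i\|^2=O_p(T^{-1})$.*

**Assumption C.2** *(i) $T^{1/2}\lambda J^{-\kappa}=O_p(1)$. (ii) $\dfrac{N_{\min}\,\lambda}{N\,L\,\delta^{\kappa+1}}\xrightarrow{p}\infty$.*

Assumption C.1 is contained in A.1(ii)–(iii) of [M], and its second part is used only for the mean square rate. Assumption C.2(i) follows from A.2(ii).

Assumption C.2(ii) is the changed condition. Assumptions A.1(i)–(ii) of [M] give $s_i=O_p(T^{-1/2})$ and $H_i=O_p(1)$ for each $i$. If these bounds hold for the maximum over $i$, then C.2(ii) is equivalent to
$$N_{\min}T^{(\kappa+1)/2}\lambda/N\xrightarrow{p}\infty,$$
which is A.2(iii) for the smallest group.

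Assumption C.2(ii) also allows the maxima to grow. Suppose that $\delta=O_p(\sqrt{\log N/T})$, $L=O_p(1)$, $N_{\min}\asymp N$ and $J$ is fixed. Then C.2 holds whenever $(\log N/T)^{(\kappa+1)/2}\ll\lambda\lesssim T^{-1/2}$.

No separation condition is listed, because C.1(i) and C.2 imply
$$\delta/J\xrightarrow{p}0. \tag{3.1}$$

The next two assumptions are needed only for limiting distributions. Let $D=\mathrm{diag}(\sqrt{N_1},\dots,\sqrt{N_{K_0}})\otimes I_p$. Let $\hat\Phi$ be block diagonal with blocks $N_k^{-1}\sum_{i\in G_k^0}H_i$, and let $V$ stack the vectors $\sqrt{T/N_k}\sum_{i\in G_k^0}s_i$. Let $S$ be a nonrandom matrix with $pK_0$ columns, a fixed number of rows and bounded norm.

**Assumption C.3** *(i) $\|\hat\Phi-\Phi_0\|_{sp}=o_p(1)$ for a nonrandom block diagonal $\Phi_0$ with eigenvalues bounded away from zero. (ii) For a centering vector $\mathbb B$, the vector $U=\Phi_0^{-1}(V-\mathbb B)$ satisfies $SU\xrightarrow{D}N(0,\Omega)$, and its coordinates are $O_p(1)$ along every nonrandom sequence of indices.*

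**Assumption C.4** $(NT)^{1/2}\lambda J^{-\kappa}=o_p(1)$.

These restate A.3 and A.4 of [M], where $\Omega$ is written $S\Phi_0^{-1}\Psi_0\Phi_0^{-1}S'$. The eigenvalue bound in C.3(i) is automatic under C.1(i).

### 3.2 Consistency and Classification

**Theorem 3.1** *Under C.1, C.2(i) and (3.1), and in particular under C.1–C.2,*
$$\max_i\|\hat\beta_i-\beta_i^0\|=O_p(\delta),\qquad \frac1N\sum_i\|\hat\beta_i-\beta_i^0\|^2=O_p(T^{-1}).$$

When $\delta=O_p(T^{-1/2})$, these are the rates of [M, Theorem 3.1], and (3.1) is A.2(i). That theorem is stated without a separation condition, and I do not claim it in that generality.

The main result is the following.

**Theorem 3.2** *Under C.1(i) and C.2,*
$$P\big(\text{for all }i,j:\ \hat\beta_i=\hat\beta_j\iff\beta_i^0=\beta_j^0\big)\to1 .$$
*Thus, w.p.a.1, $\hat K=K_0$ and the estimated partition is the true one.*

### 3.3 Oracle Property and Limiting Distribution

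**Theorem 3.3** *Under C.1(i) and C.2:*

*(i) $\hat{\boldsymbol\alpha}^p=\bar{\boldsymbol\alpha}$ w.p.a.1;*

*(ii) $\max_k\|\hat\alpha_k-\bar\alpha_k\|=O_p(\lambda J^{-\kappa})=O_p(T^{-1/2})$;*

*(iii) if C.4 also holds, then $\sqrt T\,\|D(\hat{\boldsymbol\alpha}-\bar{\boldsymbol\alpha})\|=o_p(1)$.*

So, for every $S$ of bounded norm, any limit law of the centered statistic $\sqrt T\,SD(\bar{\boldsymbol\alpha}-\boldsymbol\alpha^0)$ passes to the post-Lasso estimator. Under C.4 it also passes to the PLS estimator.

**Corollary 3.4** *Assume C.1(i), C.2 and C.3, and suppose that the nonzero columns of $S$ belong to a bounded number of groups. Then*
$$\sqrt T\,SD(\hat{\boldsymbol\alpha}^p-\boldsymbol\alpha^0)-S\hat\Phi^{-1}\mathbb B\xrightarrow{D}N(0,\Omega).$$
*Under C.4 the same holds for $\hat{\boldsymbol\alpha}$.*

The restriction on $S$ is met whenever $K_0$ is bounded or $S$ selects coordinates. Without it, C.3 does not ensure this limit even for the oracle; see Remark A.2.

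## 4 Asymptotic Properties of PGMM

The proofs use only the form (2.1) of the criterion, so no second argument is required.

The post-Lasso GMM estimator pools the moments within each estimated group. Let $\breve{\boldsymbol\alpha}$ be the same procedure applied to the true groups, with weight matrices $W^{(k)}$. With $M_{(k)}$ and $m_{(k)}$ the sums of $M_i$ and $m_i$ over $G_k^0$, put
$$\breve\Phi_k=N_k^{-2}M_{(k)}'W^{(k)}M_{(k)},\qquad \breve V_k=T^{1/2}N_k^{-3/2}M_{(k)}'W^{(k)}m_{(k)}.$$

**Theorem 4.1** *Define $H_i$ and $s_i$ by (2.3).*

*(i) Theorems 3.1, 3.2 and 3.3(ii)–(iii), and the last sentence of Corollary 3.4, hold for PGMM under their respective assumptions, with $\bar{\boldsymbol\alpha}$ defined by (2.2).*

*(ii) Under C.1(i) and C.2, the post-Lasso GMM estimator equals $\breve{\boldsymbol\alpha}$ w.p.a.1. If also C.3 holds for $(\breve\Phi,\breve V)$ with $\mathbb B=0$, and $S$ is as in Corollary 3.4, then $\sqrt T\,SD$ times its estimation error converges in distribution to $N(0,\Omega)$.*

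These are the counterparts of Theorems 4.1, 4.2, 4.4 and 4.5 and Corollary 4.3 of [M]. Suppose that, uniformly in $i$, the singular values of $M_i$ and $W_i$ are bounded above and away from zero in probability, and $m_i=O_p(T^{-1/2})$. Then C.1 holds, and C.2 follows from B.2(ii)–(iii) of [M] at the smallest group. As noted in [M], $\bar{\boldsymbol\alpha}$ and $\breve{\boldsymbol\alpha}$ generally differ.

## 5 Why the Tuning Condition Must Change

In both examples $p=1$, $T$ is even and $N=2n$. The groups are $G_1^0=\{1,\dots,n\}$ and its complement, with $\alpha_1^0=0$ and $\alpha_2^0=1$. The tuning parameter is nonrandom and the estimator is PLS.

**Proposition 5.1** *Let $x_{it}=(-1)^t$ and let $u_{it}$ be i.i.d. $N(0,1)$. Suppose that $\log N=o(T)$ and $T^{1/2}\lambda=O(1)$, and put $\theta=\lambda\,(T/\log N)^{(\kappa+1)/2}$.*

*(i) Assumption C.2(ii) is equivalent to $\theta\to\infty$, in which case classification is correct w.p.a.1.*

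*(ii) If $\theta\to0$, then w.p.a.1 the group $G_1^0$ is split and $\hat K\ge3$.*

In this design, C.2(ii) therefore identifies the correct order of the threshold for $\lambda$. Now take
$$N=T,\qquad\kappa=2,\qquad\lambda=T^{-3/2}\sqrt{\log N}. \tag{5.1}$$
Every $H_i$ equals one, the $\sqrt Ts_i$ are independent standard normal variables, and $N_k/N=1/2$. So A.1 and A.3 of [M] hold, the latter with $\Phi_0=\Psi_0=I_2$ and no bias term. Moreover,
$$J=1,\qquad (NT)^{1/2}\lambda\to0,\qquad N_kT^{3/2}\lambda/N=\tfrac12\sqrt{\log N}\to\infty,$$
so A.2 and A.4 hold. But $\theta=1/\log N\to0$. Hence Theorem 3.2 and both parts of Corollary 3.3 of [M] fail.

That example has $L=1$. The next has $\delta=O(T^{-1/2})$ and shows that $L$ cannot be omitted either.

**Proposition 5.2** *Assume (5.1). Let $h_n=n$ and $h_i=1$ for $i\ne n$. Put $x_{it}=h_i^{1/2}(-1)^t$ and $u_{it}=x_{it}\xi_i/(h_i\sqrt T)$, where the $\xi_i$ are i.i.d. uniform on $[-2,-1]\cup[1,2]$. Then A.1–A.4 of [M] hold, with the convergence in A.1(ii) read for each fixed $i$, and $\delta\le3T^{-1/2}$. Nevertheless $G_1^0$ is split w.p.a.1.*

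## 6 Conclusion

Under C.1(i) and C.2, exact classification by the PAGFL and its closeness to the oracle follow from a single inequality, for both PLS and PGMM. The lower bound on the tuning parameter has to account for the worst unit in the panel. With normal errors and balanced groups, as in Proposition 5.1, this costs a factor $(\log N)^{(\kappa+1)/2}$. The results of [M] on the information criterion and on the ADMM algorithm are separate matters and are not examined here.

## Appendix A: Proofs for Sections 3 and 4

From now on $b_i=\hat\beta_i-\beta_i^0$. Put
$$r=\max_i\sum_{j:\,\beta_j^0\ne\beta_i^0}c_{ij},\qquad R=\frac{\delta+r/2}{\mu}.$$

**Lemma A.1** *Suppose that $\mu>0$ and $r<\infty$. Let $G=G_k^0$ and $n=N_k$.*

*(a) $\|b_i\|\le R$ for all $i\in G$.*

*(b) If $c_{ij}\ge c>8LR/n$ for all distinct $i,j\in G$, then $\hat\beta_i$ is constant on $G$.*

*(c) If $\hat\beta_i$ is constant on $G$, its value is within $r/(2\mu)$ of $\bar\alpha_k$.*

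*(d) $\mu\sum_{i\in G}\|b_i\|^2\le\sum_{i\in G}(\|s_i\|+r/2)\|b_i\|$.*

*Proof.* All sums run over $G$. The penalty within $G$ is $P(b)=\sum_{i<j}c_{ij}\|b_i-b_j\|$, and it is finite at the minimizer. Let $\phi:\mathbb R^p\to\mathbb R^p$ be 1-Lipschitz, so that $P(\phi(b))\le P(b)$, and put $d_i=b_i-\phi(b_i)$.

Replace $b_i$ by $b_i-td_i$ for $i\in G$, where $0<t<1$. The quadratic part of (2.1) changes by $-2t\sum_id_i'(H_ib_i-s_i)+O(t^2)$. By convexity, the penalty within $G$ falls by at least $t\{P(b)-P(\phi(b))\}$. By the triangle inequality, the rest of the penalty rises by at most $tr\sum_i\|d_i\|$. The total change is nonnegative, so dividing by $t$ and letting $t\downarrow0$ gives
$$2\sum_id_i'(H_ib_i-s_i)+\underbrace{P(b)-P(\phi(b))}_{\ge\,0}\ \le\ r\sum_i\|d_i\|. \tag{$*$}$$

(a) Let $\phi$ be the projection onto the ball of radius $R$ about the origin. Then $d_i$ is a nonnegative multiple of $b_i$, of length $(\|b_i\|-R)_+$. Hence $d_i'(H_ib_i-s_i)\ge\|d_i\|(\mu\|b_i\|-\delta)$. Now $(*)$ gives $2\mu\sum_i\|d_i\|(\|b_i\|-R)\le0$, that is, $\sum_i\|d_i\|^2\le0$.

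(b) Let $\phi\equiv n^{-1}\sum_jb_j$. Then $P(\phi(b))=0$ and $\sum_i\|d_i\|\le(2/n)\sum_{i<j}\|b_i-b_j\|$. By $(*)$ and (a),
$$\frac{nc}{2}\sum_i\|d_i\|\le P(b)\le(2LR+2\delta+r)\sum_i\|d_i\|\le4LR\sum_i\|d_i\|,$$
where the last step uses $2\delta+r=2\mu R\le2LR$. Since $nc/2>4LR$, every $d_i$ is zero.

(c) Let $\phi\equiv\bar\alpha_k-\alpha_k^0$. All $d_i$ equal $d=\hat\beta_i-\bar\alpha_k$, and $\sum_i(H_ib_i-s_i)=(\sum_iH_i)d$ by (2.2). So $(*)$ gives $2n\mu\|d\|^2\le nr\|d\|$.

(d) Let $\phi\equiv0$ in $(*)$. ∎

**Proof of (3.1).** Since $N_{\min}\le N$ and $1/L\le1/\mu=O_p(1)$, C.2(ii) gives $\delta^{\kappa+1}/\lambda=o_p(1)$. Since $\delta\ge T^{-1/2}$, C.2(i) gives $\lambda J^{-\kappa}/\delta=O_p(1)$. The product of these two quantities is $(\delta/J)^\kappa$. ∎

**Proof of Theorem 3.1.** For every $i$,
$$\|\dot\beta_i-\beta_i^0\|=\|H_i^{-1}s_i\|\le\delta/\mu=o_p(J).$$
So w.p.a.1 all preliminary estimates from different groups are at least $J/2$ apart. On that event,
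$$r\le2^\kappa\lambda J^{-\kappa}=O_p(T^{-1/2}),\qquad R=O_p(\delta)=o_p(J). \tag{A.1}$$
This step uses only C.1(i), C.2(i) and (3.1). Lemma A.1(a) now gives the first claim.

Summing Lemma A.1(d) over the groups and applying the Cauchy–Schwarz inequality gives
$$\mu\Big(\frac1N\sum_i\|b_i\|^2\Big)^{1/2}\le\Big(\frac1N\sum_i\|s_i\|^2\Big)^{1/2}+\frac r2=O_p(T^{-1/2}).\qquad∎$$

**Proof of Theorem 3.2.** By (A.1), $R<J/2$ w.p.a.1. Lemma A.1(a) then shows that units in different groups receive different estimates.

Within a group, $\|\dot\beta_i-\dot\beta_j\|\le2\delta/\mu$, so $c_{ij}\ge c:=(\lambda/N)(\mu/2\delta)^\kappa$. By C.1(i), C.2(ii) and (A.1),
$$\frac{LR}{N_{\min}\,c}=\frac{NL\delta^{\kappa+1}}{N_{\min}\lambda}\cdot\frac R\delta\cdot\Big(\frac2\mu\Big)^\kappa=o_p(1).$$
Hence, w.p.a.1, Lemma A.1(b) applies to all groups at once. ∎

**Proof of Theorem 3.3.** Work on the event of Theorem 3.2. There (i) holds by definition, and (ii) follows from Lemma A.1(c) and (A.1). For (iii),
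$$T\|D(\hat{\boldsymbol\alpha}-\bar{\boldsymbol\alpha})\|^2=T\sum_kN_k\|\hat\alpha_k-\bar\alpha_k\|^2\le\frac{NTr^2}{4\mu^2}=o_p(1).\qquad∎$$

**Proof of Corollary 3.4.** By Theorem 3.3, it suffices to treat $\bar{\boldsymbol\alpha}$. Equation (2.2) says that $\sqrt TD(\bar{\boldsymbol\alpha}-\boldsymbol\alpha^0)=\hat\Phi^{-1}V$. The statistic is therefore
$$S\hat\Phi^{-1}(V-\mathbb B)=SU+S\hat\Phi^{-1}(\Phi_0-\hat\Phi)U. \tag{A.2}$$
By C.3(i), the matrix multiplying $U$ in the last term has norm $o_p(1)$. By block diagonality, it involves only the boundedly many blocks of $U$ that $S$ involves, and these are $O_p(1)$. The last term is thus $o_p(1)$, and $SU\xrightarrow{D}N(0,\Omega)$. ∎

**Remark A.2** For general $S$ and $K_0\to\infty$, C.3 does not control the last term of (A.2). Take $p=1$, $\Phi_0=I$, $\mathbb B=0$ and $V\sim N(0,I)$. Let $\hat\Phi_k=1+K_0^{-1/4}\operatorname{sign}(V_k)$ and $S=K_0^{-1/2}(1,\dots,1)$. Then C.3 holds, but the last term equals $-K_0^{-3/4}\sum_k|V_k|/\hat\Phi_k$, which tends to $-\infty$ in probability.

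**Proof of Theorem 4.1.** The arguments for the statements in (i) use only (2.1), (2.2) and the identity $\dot\beta_i-\beta_i^0=H_i^{-1}s_i$. All three hold under (2.3).

For (ii), the post-Lasso GMM estimator is $\breve{\boldsymbol\alpha}$ on the event of correct classification. Since $\sqrt TD(\breve{\boldsymbol\alpha}-\boldsymbol\alpha^0)=\breve\Phi^{-1}\breve V$, the argument following (A.2) applies to $(\breve\Phi,\breve V)$. ∎

## Appendix B: Proofs for Section 5

Let $p=1$. Perturbing the single coordinate $\hat\beta_i$ in (2.1) shows that
$$2|H_ib_i-s_i|\le\sum_{j\ne i}c_{ij}. \tag{B.1}$$
In both examples $\mu=1$, $J=1$ and $\delta=o_p(1)$. So $r\le2^\kappa\lambda$ w.p.a.1, as in (A.1).

**Proof of Proposition 5.1.** Here $H_i=1$ and $s_i=Z_i/\sqrt T$, with $Z_i$ i.i.d. $N(0,1)$. Hence $\delta/\sqrt{2\log N/T}\xrightarrow{p}1$, and (i) follows from Theorem 3.2.

For (ii), let $\ell=\sqrt{\log n}$. Let $Z_+$ be the largest of $Z_1,\dots,Z_n$, attained at $i_+$, and let $Z_*$ be the second largest. It is standard that both $Z_+/\ell$ and $Z_*/\ell$ tend to $\sqrt2$ in probability.

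Given $Z_*=z>0$, the variable $Z_+$ is a standard normal conditioned to exceed $z$. By the Mills ratio inequality, its conditional density is at most $z+1/z$. This is at most $3\ell$ when $1\le\ell\le z\le2\ell$. Therefore
$$P(Z_+-Z_*\le\ell^{-2})\le3/\ell+o(1)\to0.$$

The expected number of $j\le n$ with $Z_j>\ell$ is at most $ne^{-\ell^2/2}=\sqrt n$. W.p.a.1, all remaining $Z_j$ with $j\le n$ are at distance at least $\ell/3$ from $Z_+$. Consequently,
$$\frac1N\sum_{j\le n,\ j\ne i_+}(Z_+-Z_j)^{-\kappa}=O_p\big(n^{-1/2}\ell^{2\kappa}+\ell^{-\kappa}\big)=O_p(\ell^{-\kappa}).$$
Adding the weights that link $i_+$ to the other group, and using $\ell=o(\sqrt T)$, we obtain
$$\sum_{j\ne i_+}c_{i_+j}=O_p\big(\lambda T^{\kappa/2}\ell^{-\kappa}+\lambda\big)=O_p\big(\theta\ell/\sqrt T\big)=o_p\big(\ell/\sqrt T\big).$$

By (B.1), $\sqrt T\,b_{i_+}/\ell\xrightarrow{p}\sqrt2$. By symmetry, the corresponding limit for the unit with the smallest $Z_i$ in $G_1^0$ is $-\sqrt2$. So $G_1^0$ is split w.p.a.1. Finally, $R=o_p(1)$, so by Lemma A.1(a), w.p.a.1 no estimated group meets both true groups. Thus $\hat K\ge3$ w.p.a.1. ∎

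**Proof of Proposition 5.2.** Here $H_i=h_i$ and $s_i=\xi_i/\sqrt T$, which gives A.1 and the bound on $\delta$. Assumptions A.2 and A.4 were checked after (5.1). Assumption A.3 holds with $\Phi_0=\mathrm{diag}(2,1)$, by the central limit theorem.

For large $n$, $|\dot\beta_n-\dot\beta_j|\ge1/(2\sqrt T)$ for every $j\ne n$. Hence $\sum_{j\ne n}c_{nj}\le4\lambda T$. Also $r\le4\lambda$ for large $n$.

Suppose that $b_i=b$ throughout $G_1^0$. Then (B.1) at $i=n$ and Lemma A.1(c) give, respectively,
$$n|b|\le\frac2{\sqrt T}+2\lambda T,\qquad \Big|\,b-\frac{\sum_{i\le n}\xi_i}{(2n-1)\sqrt T}\Big|\le2\lambda .$$
By (5.1), these force $|\sum_{i\le n}\xi_i|\le C\sqrt{\log N}$ for an absolute constant $C$. By the central limit theorem, the probability of this event tends to zero. ∎
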